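# Unreliable Entanglement Assistance: Exact Capacity Regions for Dephasing and for Depolarizing Noise of at Least One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** When shared entanglement may fail to arrive, the rate guaranteed without it competes with the excess rate gained from it. Pereg, Deppe, and Boche described this tradeoff by regularized formulas, and gave a one-letter code that beats time division on the qubit depolarizing channel with depolarization probability $\varepsilon=\frac12$. We prove that this code cannot be improved: it attains the entire classical capacity region for $\frac12\le\varepsilon<1$. Optimality was previously known for $\varepsilon\ge\frac23$, where the channel breaks entanglement. The converse rests on a new inequality. For any finite-dimensional quantum reference, some measurement of the input qubit has at least as much mutual information with the reference as the channel output has. This inequality holds if and only if $\varepsilon\ge\frac12$, and the capacity region for $0<\varepsilon<\frac12$ remains open. For quantum communication, we determine the capacity region of the qubit dephasing channel at every phase-flip probability $0<p<\frac12$.

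## I. Introduction

A sender who has no feedback link cannot tell whether the receiver obtained his share of an entangled resource. Pereg, Deppe, and Boche [1] proposed to code for both possibilities at once. Alice sends a guaranteed message at rate $R$ and an excess message at rate $R'$. Bob must always decode the first, and must decode the second when the entanglement is present.

The capacity formulas in [1] are regularized, so a one-letter calculation gives only an inner bound. The main example there is the qubit depolarizing channel with $\varepsilon=\frac12$, on which superposition coding with partially entangled qubits outperforms time division. The two endpoints of the resulting curve are optimal by [3], [4]. Between them, codes with entanglement across channel uses might have done better. Pereg [2] later removed the regularization for entanglement-breaking channels. This covers $\varepsilon\ge\frac23$ and leaves out the original example.

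In this paper, we give the matching converse for $\frac12\le\varepsilon<1$. The argument in [2] replaces past channel outputs by measurement outcomes from which they can be prepared. For $\varepsilon<\frac23$ there is no such measurement, because the output can be entangled with a reference. We show that one can still find a measurement that is at least as *informative* about the reference, and that this is enough. The threshold for this property is exactly $\varepsilon=\frac12$.

We also evaluate the quantum capacity region of [1] for the dephasing channel. In the optimal scheme, Alice adds dephasing noise of her own to a linear code, and the assistance purifies this noise. Both converses use the fact that quantum side information about one classical bit has an exact classical model.

## II. Definitions and Related Work

### A. Notation and Information Measures

All systems are finite-dimensional. We write $H$ for entropy, $I(A;B)$ for mutual information, and $I(A\rangle B)=-H(A|B)$ for coherent information. The binary entropy is $h$, and $a*b=a(1-b)+b(1-a)$. Rates are in bits or qubits. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$, and $\pi=I/2$. For a real number or a Hermitian matrix, $x_\pm\ge0$ are its positive and negative parts. A scalar added to a matrix stands for a multiple of the identity.

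### B. Quantum Channels

The qubit depolarizing and dephasing channels are
$$\mathcal N_\varepsilon(\rho)=(1-\varepsilon)\rho+\varepsilon\pi,\qquad \mathcal Z_p(\rho)=(1-p)\rho+p\,\sigma_3\rho\sigma_3 .$$

### C. Coding with Unreliable Assistance

We use Definitions 1 and 2 of [1]. Alice encodes using her share of an arbitrary entangled state, and Bob has one decoder that uses his share and one that does not.

In a classical code, the unassisted decoder recovers a message of rate $R$. The assisted decoder recovers that message and another of rate $R'$.

In a quantum code, there are two independent quantum messages, of rates $Q$ and $\bar Q=Q+Q'$. The unassisted decoder recovers the first, and the assisted decoder recovers the second. We use the coordinates $(Q,\bar Q)$.

The capacity regions $\mathcal C_{\rm EA*}$ and $\mathcal Q_{\rm EA*}$ are the closures of the sets of nonnegative rate pairs that are achievable with vanishing error.

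### D. Related Work

We start from the following characterizations.

**Theorem 1** ([1, Theorem 5]). The region $\mathcal C_{\rm EA*}(\mathcal N)$ is the closure of the set of nonnegative pairs such that
$$nR\le I(X;B^n),\qquad nR'\le I(G;B^n|X)$$
for some $n$, finite random variable $X$, state $\varphi_{GA_0}$, and encoding channels $\mathcal F^{(x)}_{A_0\to A^n}$.

**Theorem 2** ([1, Theorem 7]). The region $\mathcal Q_{\rm EA*}(\mathcal N)$ is the closure of the set of nonnegative pairs such that
$$nQ\le\min\{I(K_1\rangle B^n),H(K_1|K_2)\},\qquad n\bar Q\le\tfrac12I(K_2;B^n)$$
for some $n$ and state $\varphi_{K_1K_2A^n}$.

The closest earlier result is that of Pereg [2], which builds on Shor's additivity theorem for entanglement-breaking channels [5]. Zhen and Wang [6] recently proved that the Holevo capacity is additive for every qubit-input channel, which concerns the endpoint $R'=0$. Comparisons of channels by mutual information with a quantum reference are studied in [7], [8]. Tradeoffs for the dephasing channel with a limited amount of *reliable* entanglement are determined in [9].

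## III. Results

### A. Classical Communication

We first state the inequality on which the converse rests.

**Lemma 3.** Let $\frac12\le\varepsilon\le1$. Let $\rho_{AV}$ be a state of a qubit $A$ and an arbitrary system $V$, and let $B$ be the output of $\mathcal N_\varepsilon$ on $A$. There is a measurement of $A$ with at most six outcomes, depending only on $\rho_A$, whose outcome $Z$ satisfies
$$I(B;V)\le I(Z;V).\tag{1}$$
For every $0\le\varepsilon<\frac12$, there is a two-qubit state for which (1) fails for every measurement of $A$.

The proof is given in Appendix B.

For $0\le r\le1$, let $|\phi_r\rangle=\sqrt{\frac{1+r}2}|00\rangle+\sqrt{\frac{1-r}2}|11\rangle$ and $\omega_r=(\mathrm{id}\otimes\mathcal N_\varepsilon)(\phi_r)$. Put
$$\lambda=1-\varepsilon,\qquad p_0=1-\tfrac{3\varepsilon}4,\qquad p_1=\tfrac\varepsilon4 .$$
The eigenvalues of $\omega_r$ are $p_1(1\pm r)$ and the two roots of
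$$x^2-(p_0+p_1)x+(1-r^2)p_0p_1=0.\tag{2}$$

**Theorem 4.** For $\frac12\le\varepsilon<1$,
$$\mathcal C_{\rm EA*}(\mathcal N_\varepsilon)=\bigcup_{0\le r\le1}\left\{(R,R'):\ \begin{aligned}0\le R&\le1-h\big(\tfrac{1-\lambda r}2\big)\\ 0\le R'&\le h\big(\tfrac{1-r}2\big)+h\big(\tfrac{1-\lambda r}2\big)-H(\omega_r)\end{aligned}\right\}.$$

The proof is given in Appendix C.

*Remark 1.* The superposition states in [1, Example 1] are exactly the states $\phi_r$. The achievable region of that example is therefore the capacity region. Longer blocks, larger ancillas, and time sharing do not enlarge it.

### B. Quantum Communication

**Theorem 5.** For $0<p<\frac12$,
$$\mathcal Q_{\rm EA*}(\mathcal Z_p)=\bigcup_{0\le\delta\le\frac12}\left\{(Q,\bar Q):\ \begin{aligned}0\le Q&\le1-h(p*\delta)\\ 0\le\bar Q&\le\tfrac12\big[h(\delta)+h(p*\delta)-h(p)\big]\end{aligned}\right\}.$$

The proof is given in Appendix D.

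*Remark 2.* The endpoints are the unassisted capacity $1-h(p)$ and the assisted capacity $1-h(p)/2$. Near $\delta=0$, giving up $O(\delta)$ in $Q$ buys a rate $\bar Q\sim\frac12\delta\log_2(1/\delta)$. Time division is thus strictly suboptimal for every $0<p<\frac12$.

## IV. Summary and Discussion

We have determined the classical capacity region for depolarizing noise $\frac12\le\varepsilon<1$, and the quantum capacity region for dephasing noise $0<p<\frac12$. Neither formula involves a regularization or an ancilla of unbounded dimension.

The threshold $\frac12$ is sharp for Lemma 3. We do not know whether it is also a threshold for Theorem 4. The converse discards the information $I(Z;V|G)$ in (17), and for a less noisy channel this term might compensate for the failure of (1).

## Appendix A: Information-Theoretic Tools

Entropies in Appendices A and B are in nats.

### A. Two Entropy Representations

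For $F\succeq0$, let $S(F)=-\operatorname{Tr}F\ln F$. Integration over each eigenvalue gives
$$\int_0^L\ln\det(1+F/t)\,dt=S(F)+(1+\ln L)\operatorname{Tr}F+o(1)\qquad(L\to\infty).\tag{3}$$
In particular, if $F$ and $F'$ have equal sizes and traces, then
$$S(F)-S(F')=\int_0^\infty\big[\ln\det(t+F)-\ln\det(t+F')\big]dt.\tag{4}$$

For $\omega\succ0$ and Hermitian $\Delta$, the second derivative of $-S(\omega+s\Delta)$ at $s=0$ is
$$\chi_\omega(\Delta)=\sum_{j,k}\frac{|\Delta_{jk}|^2}{\ell(\omega_j,\omega_k)},\qquad \frac1{\ell(a,b)}=\int_0^1\frac{du}{ua+(1-u)b},$$
in an eigenbasis of $\omega$. Thus $\ell$ is the logarithmic mean. Completing the square gives
$$\chi_\omega(\Delta)=\int_0^1\max_O\big\{2\operatorname{Re}\operatorname{Tr}O^\dagger\Delta-\|O\|_{\omega,u}^2\big\}\,du,\tag{5}$$
where $\|O\|^2_{\omega,u}=\operatorname{Tr}\omega\,[uOO^\dagger+(1-u)O^\dagger O]$. Hence $\chi_\omega$ is nonincreasing in $\omega$ and homogeneous of degree $-1$ in $\omega$.

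### B. Quantum Side Information About a Bit

Let a bit $S$ and a system $V$ be in the state $|0\rangle\langle0|\otimes P_0+|1\rangle\langle1|\otimes P_1$. Put $\Sigma=P_0+P_1$ and $D=P_0-P_1$, and restrict $V$ to the support of $\Sigma$. For $t>0$, define
$$J_t=(t+\Sigma/2)^{-1/2},\qquad T_t=\tfrac12J_tDJ_t .\tag{6}$$
The following lemma is a form of Frenkel's integral representation [10], [11]. It is essentially Stav's Lemma 3 in [12], and we include the argument.

**Lemma 6.** There is a random variable $Y\in[-1,1]$ with $\mathbb EY=\operatorname{Tr}D$ such that:

(a) For every measurable $f\ge0$ with $f(0)=0$,
$$\int_0^\infty\operatorname{Tr}f(T_t)\,dt=\mathbb E\int_0^\infty f\Big(\frac Y{1+2t}\Big)dt .$$

(b) If $W$ is the output of a finite classical channel applied to $S$, then $H(W|V)=\mathbb E\,H_Y(W)$. Here $H_y(W)$ is the output entropy when $\Pr(S=0)=\frac{1+y}2$.

*Proof.* The function $y\mapsto\operatorname{Tr}(D-y\Sigma)_+$ is convex. It vanishes for $y\ge1$ and equals $\operatorname{Tr}D-y$ for $y\le-1$. It therefore equals $\mathbb E(Y-y)_+$ for some $Y\in[-1,1]$ with mean $\operatorname{Tr}D$.

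Let $y>0$. By Sylvester's law of inertia, the number of eigenvalues of $T_t$ above $y$ equals the number of eigenvalues of $D-y\Sigma$ above $2ty$. The integral of this number over $t$ is $\mathbb E(Y-y)_+/(2y)$, which is also $\int_0^\infty\Pr\big(\frac Y{1+2t}>y\big)dt$. The same argument applies to $-T_t$ and $-Y$. This proves (a).

For $|c|\le1$, take $F=(\Sigma+cD)/2$ and $f(x)=cx-\ln(1+cx)$. By (3),
$$\int_0^\infty\operatorname{Tr}f(T_t)\,dt=\operatorname{Tr}F\big(\ln F-\ln\tfrac\Sigma2\big)-\operatorname{Tr}\big(F-\tfrac\Sigma2\big).$$
By (a), this is the expectation of the same expression with the scalars $(1,Y)$ in place of $(\Sigma,D)$. Now $H(W|V)=-\sum_w\operatorname{Tr}F_w(\ln F_w-\ln\Sigma)$, where each $F_w$ is a nonnegative multiple of such an $F$. The remaining terms are linear in $(\Sigma,D)$, and they agree because $\mathbb EY=\operatorname{Tr}D$. This proves (b). ∎

## Appendix B: Proof of Lemma 3

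For the first assertion, data processing reduces the claim to $\mathcal N=\mathcal N_{1/2}$. We may assume that $\rho_V\succ0$ and $\rho_A=\operatorname{diag}(\frac{1+r}2,\frac{1-r}2)$ with $0\le r\le1$. We use one measurement for $r\le\frac16$ and another for $r>\frac16$.

### A. The Case $r\le\frac16$

Let $\mathcal M$ be the measurement with elements $\frac16(I\pm\sigma_j)$, $j=1,2,3$. Put
$$\theta=\rho_A\otimes\rho_V,\qquad\Delta=\rho-\theta,\qquad\rho_v=v\theta+(1-v)\rho .$$
Taylor's formula for the relative entropy gives
$$I(B;V)=\int_0^1v\,\chi^{\mathcal N}(v)\,dv,\qquad \chi^{\mathcal N}(v)=\chi_{\mathcal N(\rho_v)}(\mathcal N(\Delta)),$$
and the same formula holds for $I(Z;V)$ with $\mathcal M$ in place of $\mathcal N$. Set $m=\frac56v$, so that $\rho_v\succeq m\,\pi\otimes\rho_V$. We claim that
$$\chi^{\mathcal M}(v)\ge\tfrac23(1+m)\,\chi^{\mathcal N}(v).\tag{7}$$

We prove this by reproducing an observable of $B$ from the measurement outcome, as in the shadowing method of Zhu and Wang [8]. Fix $u$ and $v>0$. Write the maximizer in (5) for $\chi^{\mathcal N}(v)$ as
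$$O=I\otimes O_0+W,\qquad W=\sum_j\sigma_j\otimes O_j .$$
On $ZV$, let $O'$ equal $O_0\pm\frac32O_j$ at the outcome $(j,\pm)$. Then $\mathcal M^\dagger(O')=\mathcal N^\dagger(O)=I\otimes O_0+W/2$. Define
$$a=\|I\otimes O_0+W/2\|^2_{\rho_v,u},\qquad w=\|W\|^2_{\rho_v,u},\qquad\xi=\|W\|^2_{\pi\otimes\rho_V,u}.$$
Expanding the products gives
$$q_{\mathcal N}:=\|O\|^2_{\mathcal N(\rho_v),u}=a+\frac w4+\frac\xi2,\qquad q_{\mathcal M}:=\|O'\|^2_{\mathcal M(\rho_v),u}=a-\frac w4+\frac{3\xi}4 .$$
The lower bound on $\rho_v$ implies $w\ge m\xi$ and $a\ge m\xi/4$. Since $\operatorname{Tr}_A\Delta=0$, the linear term in (5) does not involve $O_0$. So $O_0$ minimizes $a$, and hence $a\le w/4$. It follows that
$$3q_{\mathcal N}-2(1+m)q_{\mathcal M}=(1-2m)a+\tfrac{5+2m}4w-\tfrac32m\xi\ge0,$$
where we use the lower bound on $a$ if $m\le\frac12$ and the upper bound otherwise.

At the maximizer, both $\operatorname{Re}\operatorname{Tr}O^\dagger\mathcal N(\Delta)$ and the maximum equal $q_{\mathcal N}$. The test operator $\frac23(1+m)O'$ in (5) for $\mathcal M$ therefore gives at least $\frac23(1+m)q_{\mathcal N}$. Integrating over $u$ proves (7). Thus
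$$I(Z;V)-I(B;V)\ge\frac19\int_0^1\frac{v(5v-3)}{1+2v}\,(1+2v)\chi^{\mathcal N}(v)\,dv.\tag{8}$$

We have $\mathcal N(\theta)\preceq\frac32\pi\otimes\rho_V\preceq3\mathcal N(\rho)$. Consequently, $\mathcal N(\rho_v)/(1+2v)$ is nonincreasing in $v$, and $(1+2v)\chi^{\mathcal N}(v)$ is nondecreasing. The first factor in the integrand of (8) changes sign once, from negative to positive, and
$$\int_0^1\frac{v(5v-3)}{1+2v}\,dv=\frac{11\ln3-12}8>0 .$$
The right side of (8) is therefore nonnegative.

### B. The Case $r>\frac16$

*1) The measurement.* Use the five elements
$$\tfrac47|0\rangle\langle0|,\qquad\tfrac14|m_z\rangle\langle m_z|,\qquad|m_z\rangle=\sqrt{\tfrac37}\,|0\rangle+z|1\rangle,\quad z\in\{\pm1,\pm i\}.$$
Write
$$\rho=\begin{pmatrix}P_0&C\\C^\dagger&P_1\end{pmatrix},\qquad\bar\rho=\begin{pmatrix}P_0&0\\0&P_1\end{pmatrix}.$$
The diagonal blocks of $\mathcal N(\rho)$ are $\frac34P_0+\frac14P_1$ and $\frac14P_0+\frac34P_1$, and its upper off-diagonal block is $C/2$. The measurement leaves on $V$ the operators
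$$\tfrac47P_0\qquad\text{and}\qquad\tfrac5{14}\Big[\tfrac3{10}P_0+\tfrac7{10}P_1+\tfrac{\sqrt{21}}{10}(zC+\bar zC^\dagger)\Big].$$
Since $\operatorname{Tr}C=0$, the states $\rho$ and $\bar\rho$ give the same marginals on each of $B$, $Z$, and $V$. Hence
$$I(Z;V)_\rho-I(B;V)_\rho=\big[I(Z;V)_{\bar\rho}-I(B;V)_{\bar\rho}\big]-(\Gamma_B-\Gamma_Z),\tag{9}$$
where $\Gamma_B=H(BV)_{\bar\rho}-H(BV)_\rho$ and $\Gamma_Z=H(ZV)_{\bar\rho}-H(ZV)_\rho$. We will bound both parts of (9) in terms of the variable $Y$ of Lemma 6, which has mean $r$.

*2) A determinant inequality.* Fix $t>0$, use the notation (6), and suppress $t$. Put
$$\hat P=JP_0J,\qquad\hat C=JCJ,\qquad F_B=(1+T/2)^{-1},\qquad F_Z=(1-2T/5)^{-1}.$$
Congruence by $J$ sends $t+P_0$ to $1+T$ and $t+P_1$ to $1-T$. Positivity of $\rho$ gives
$$\hat C(1-T)^{-1}\hat C^\dagger\preceq\hat P\prec1+T.\tag{10}$$
By (4) and a Schur complement, $\Gamma_B=\int_0^\infty g_B\,dt$ and $\Gamma_Z=\int_0^\infty g_Z\,dt$, where
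$$g_B=-\ln\det(1-K_B),\qquad K_B=\tfrac14F_B^{1/2}\hat C(1-T/2)^{-1}\hat C^\dagger F_B^{1/2},$$
$$g_Z=-\tfrac5{14}\sum_z\ln\det(1+zK+\bar zK^\dagger),\qquad K=\tfrac{\sqrt{21}}{10}F_Z^{1/2}\hat CF_Z^{1/2}.$$
All matrices inside these determinants are positive definite. We claim that
$$g_B-g_Z\le\tfrac34\operatorname{Tr}\hat P\,T_-^2.\tag{11}$$
Only (10) will be used. By continuity, we may enlarge $\hat P$ slightly and perturb $\hat C$ so that both are invertible and (10) still holds.

Pair $z$ with $-z$. The average of $(zK+\bar zK^\dagger)^2$ is $KK^\dagger+K^\dagger K$, which is therefore less than $1$. Concavity of $\ln\det$ gives
$$g_Z\ge-\tfrac57\ln\det(1-KK^\dagger-K^\dagger K)\ge-\tfrac{10}7\ln\det(1-KK^\dagger).$$
The last step uses $\det(1-M-M')\le\det(1-M)\det(1-M')$ for $M,M'\succeq0$ with $M+M'\prec1$.

For $0<k<1$ we have $-\ln(1-k)=\int_0^1(k^{-1}-u)^{-1}du$. Therefore
$$g_B=\int_0^1\operatorname{Tr}F_BH_B^{-1}\,du,\qquad g_Z\ge\int_0^1\operatorname{Tr}F_ZH_Z^{-1}\,du,$$
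with the positive definite matrices
$$H_B=4(\hat C^\dagger)^{-1}(1-T/2)\hat C^{-1}-uF_B,\qquad H_Z=\tfrac{10}3(\hat C^\dagger)^{-1}(1-2T/5)\hat C^{-1}-\tfrac7{10}uF_Z .$$
Their difference satisfies
$$H_B-H_Z=\tfrac23(\hat C^\dagger)^{-1}(1-T)\hat C^{-1}-u\big(F_B-\tfrac7{10}F_Z\big)\succeq\big(\tfrac23-\tfrac25u\big)\hat P^{-1}.\tag{12}$$
Here we used (10) and the bound $F_B-\frac7{10}F_Z\preceq\frac25(1+T)^{-1}$. On an eigenvalue $x\in(-1,1)$ of $T$, this bound is equivalent to $67x^2+49x+10\ge0$, which holds because the discriminant is negative.

For positive definite $M,M'$, we have
$$\langle y,(M+M')^{-1}y\rangle=\min_{y_1+y_2=y}\big\{\langle y_1,M^{-1}y_1\rangle+\langle y_2,M'^{-1}y_2\rangle\big\}.$$
So (12) implies, for every Hermitian $\Theta$,
$$H_B^{-1}\preceq\Theta H_Z^{-1}\Theta+\frac{(1-\Theta)\hat P(1-\Theta)}{\frac23-\frac25u}.$$
Choose $\Theta=\min\{1,(F_ZF_B^{-1})^{1/2}\}$, a function of $T$. Then $\Theta F_B\Theta\preceq F_Z$. Taking the trace against $F_B$ and integrating over $u$ gives
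$$g_B-g_Z\le\tfrac52\ln\tfrac52\;\operatorname{Tr}\hat P\big(F_B^{1/2}-F_Z^{1/2}\big)_+^2 .$$
The positive part vanishes on eigenvalues $x\ge0$. At $x=-s$, it equals $(1-s/2)^{-1/2}-(1+2s/5)^{-1/2}$. This function is convex on $[0,1]$, vanishes at $0$, and equals $\sqrt2-\sqrt{5/7}<0.57$ at $1$. Hence it is at most $0.57s$. Since $0.57^2\cdot\frac52\ln\frac52<\frac34$, we obtain (11).

*3) Integration.* We have $\hat P=1+T-tJ^2$ and $\frac{dT}{dt}=-\frac12(J^2T+TJ^2)$. Thus $\frac d{dt}\operatorname{Tr}T_-^2=-2\operatorname{Tr}J^2T_-^2$. Integrate by parts, noting that the boundary terms vanish because $T_t$ is bounded and $O(1/t)$. Lemma 6(a) then gives
$$\int_0^\infty\operatorname{Tr}\hat PT_-^2\,dt=\int_0^\infty\operatorname{Tr}\big(\tfrac12T_-^2-T_-^3\big)dt=\tfrac14\mathbb E\big[Y_-^2-Y_-^3\big].$$
Therefore
$$\Gamma_B-\Gamma_Z\le\tfrac3{16}\mathbb E\big[Y_-^2(1-Y_-)\big].\tag{13}$$

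*4) The diagonal part.* In the state $\bar\rho$, both $B$ and $Z$ are outputs of classical channels applied to a bit. The phase $z$ is uniform and carries no information. By Lemma 6(b), the square bracket in (9) equals $\mathbb E\psi(Y)-\psi(r)$, where
$$\psi(y)=h\Big(\frac{2+y}4\Big)-h\Big(\frac{2(1+y)}7\Big).$$
On $(-1,1)$,
$$\psi''(y)=\frac{3(1-y)}{(1+y)(5-2y)(4-y^2)}\ge\frac{3(1-y)}{4(5+3y)}\ge\frac3{20}-\frac{6y}{25}.$$
In particular, $\psi$ is convex. Since $\mathbb EY=r$, the bracket is $\mathbb E\beta(Y)$, where $\beta(y)=\int_r^y(y-x)\psi''(x)\,dx\ge0$. For $0\le s\le1$, the assumption $r>\frac16$ gives
$$\beta(-s)\ge\int_{-s}^{1/6}(x+s)\Big(\frac3{20}-\frac{6x}{25}\Big)dx=\frac{37+24s}{600}\Big(s+\frac16\Big)^2\ge\frac3{50}\Big(s+\frac16\Big)^2 .$$
Finally,
$$\frac3{50}\Big(s+\frac16\Big)^2-\frac3{16}s^2(1-s)=\frac3{400}\Big(25s^3-17s^2+\frac83s+\frac29\Big)\ge\frac3{400}\Big(s-\frac9{25}\Big)^2(25s+1)\ge0 .$$
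Thus $\mathbb E\beta(Y)$ is at least the right side of (13), and (9) is nonnegative. This proves (1).

### C. Failure for $\varepsilon<\frac12$

For $0<\alpha,\eta<1$ and small $c>0$, let $\tau=\operatorname{diag}(1-\alpha,\alpha)$, $\nu=\operatorname{diag}(\eta,1-\eta)$, and
$$\rho_{AV}=\tau\otimes\nu+c\,\big(|00\rangle\langle11|+|11\rangle\langle00|\big).$$
With $b=\alpha*\frac\varepsilon2$, the second-order expansion of the relative entropy gives
$$I(B;V)=\frac{(1-\varepsilon)^2c^2}{\ell\big((1-b)\eta,\,b(1-\eta)\big)}+O(c^3).$$
A measurement element $M$ occurs with probability $p_M=\operatorname{Tr}M\tau$. It leaves $V$ in the state $\nu$ plus an off-diagonal entry of modulus $c|M_{01}|/p_M$. The ratio $|M_{01}|/p_M$ is at most $(\alpha(1-\alpha))^{-1/2}$, and $|M_{01}|^2/p_M\le M_{11}/(1-\alpha)$. Hence, uniformly over measurements,
$$I(Z;V)\le\frac{c^2}{(1-\alpha)\,\ell(\eta,1-\eta)}+O(c^3).$$
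As $\eta\to0$, the ratio of the two leading coefficients tends to $(1-\alpha)(1-\varepsilon)^2/b$. This exceeds $1$ for small $\alpha$ when $2(1-\varepsilon)^2>\varepsilon$, that is, when $\varepsilon<\frac12$. Choosing $\alpha$, then $\eta$, then $c$ sufficiently small completes the proof. ∎

## Appendix C: Proof of Theorem 4

Define
$$b(r)=h\big(\tfrac{1-\lambda r}2\big),\qquad c(r)=H(\omega_r)-h\big(\tfrac{1-r}2\big).$$
For an input with Bloch radius $r$, the output entropy is $b(r)$. The output entropy conditioned on a purification of the input is $c(r)$.

### A. Achievability Proof

This part is due to [1]. In Theorem 1, take $n=1$, $\varphi=\phi_r$, a uniform bit $X$, and $\mathcal F^{(x)}(\rho)=\sigma_1^x\rho\sigma_1^x$. This gives the pair $(1-b(r),\,b(r)-c(r))$.

### B. Converse Proof

*1) Single-letterization.* We claim that for every state $\rho_{GA^n}$, there is a finitely supported random variable $\mathsf r\in[0,1]$ such that
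$$H(B^n)\ge n\,\mathbb E\,b(\mathsf r),\qquad H(B^n|G)\ge n\,\mathbb E\,c(\mathsf r).\tag{14}$$
We use induction on $n$. Let $V=B_2\cdots B_n$, which is trivial if $n=1$, and let $r_1$ be the Bloch radius of $\rho_{A_1}$. Apply Lemma 3 to the state of $A_1V$, and let $Z$ be the outcome of measuring $A_1$. Then
$$H(B^n)=H(B_1)+H(V)-I(B_1;V)\ge b(r_1)+H(V|Z).\tag{15}$$
The system $VG$ can be obtained by a channel from a purification of $A_1$. Data processing therefore gives
$$H(B_1|VG)\ge c(r_1).\tag{16}$$
Hence
$$H(B^n|G)=H(B_1|VG)+H(V|GZ)+I(Z;V|G)\ge c(r_1)+H(V|GZ).\tag{17}$$
Given $Z=z$, the state of $VG$ is the output of $n-1$ channel uses on a conditional input state. Apply the induction hypothesis to each such state, and mix the resulting radii with $r_1$, giving $r_1$ weight $1/n$. Then (15) and (17) yield (14).

Now consider a pair that satisfies the inequalities of Theorem 1. We have $nR\le n-H(B^n|X)$ and $n(R+R')\le n-H(B^n|GX)$. Applying (14) for each value of $X$ gives a random variable $\mathsf r$ with
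$$R\le1-\mathbb E\,b(\mathsf r),\qquad R+R'\le1-\mathbb E\,c(\mathsf r).\tag{18}$$

*2) Removing the average.* We show that $c(r)-c(0)$ is an increasing convex function of $1-b(r)$. This property does not depend on the unit, so we compute in nats. Let $q(t)=(t+p_0)(t+p_1)$. Use the series
$$\ln2-h\big(\tfrac{1-r}2\big)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)},$$
and apply (4) to the two eigenvalues in (2). This gives
$$c(r)-c(0)=\sum_{k\ge1}\frac{d_k\,r^{2k}}{2k(2k-1)},\qquad d_k=p_0+p_1-(4k-2)\int_0^\infty\Big(\frac{q(0)}{q(t)}\Big)^kdt .$$
Since $q'^2=4q+\lambda^2$, we have $(q'q^{-k})'=-(4k-2)q^{-k}-k\lambda^2q^{-k-1}$. Integrate this identity and substitute $v=(q(0)/q(t))^k$ to obtain
$$d_k=\lambda^2\int_0^1\big(\lambda^2+4p_0p_1v^{-1/k}\big)^{-1/2}dv .$$
So $d_k$ is positive and increasing in $k$.

The ratio $c'(r)/(-b'(r))$ is a weighted mean of the increasing sequence $d_k\lambda^{-2k}$, with weights proportional to $(\lambda r)^{2k}/(2k-1)$. Increasing $r$ multiplies these weights by a factor that increases with $k$. The ratio is therefore positive and increasing, as claimed.

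Finally, choose $r$ with $1-b(r)=R$, which is possible by (18). Monotonicity and Jensen's inequality give $c(r)\le\mathbb E\,c(\mathsf r)$. Thus $R'\le b(r)-c(r)$ by (18). The stated region is closed, so the theorem follows. ∎

## Appendix D: Proof of Theorem 5

We use the isometry $|z\rangle\mapsto|z\rangle_B|e_z\rangle_E$, where $|e_z\rangle=\sqrt{1-p}\,|0\rangle+(-1)^z\sqrt p\,|1\rangle$.

### A. Achievability Proof

The construction follows Bergmans' superposition code for binary symmetric channels [13]. Fix $\delta<\frac12$ and put $\eta=p*\delta$. Choose binary linear codes $\mathcal C$ of length $n$ and dimension $k$, with $k/n\to1-h(\eta)$ and vanishing error on the binary symmetric channel with crossover probability $\eta$ [14].

Let $|\tilde x\rangle$ denote the Hadamard basis, in which a phase flip acts as a bit flip. Let $P_\delta$ be the law of $n$ independent Bernoulli($\delta$) bits, and set
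$$|\varphi\rangle=2^{-k/2}\sum_{x\in\mathcal C}\sum_u\sqrt{P_\delta(u)}\;|x\rangle_{K_1}|u\rangle_{K_2}|\widetilde{x\oplus u}\rangle_{A^n}.$$
The vectors $\sum_{x\in\mathcal C}|x\rangle|\widetilde{x\oplus e}\rangle$ are orthogonal for distinct $e$. Therefore $H(K_2)=nh(\delta)$ and $H(K_1B^n)=nh(\eta)$.

The state of $B^n$ is the classical output distribution of the code. Fano's inequality gives $H(B^n)=k+nh(\eta)-o(n)=n-o(n)$. By purity, $H(K_2B^n)=H(K_1E^n)\le k+nh(p)$. Hence
$$I(K_1\rangle B^n)=n[1-h(\eta)]-o(n),\qquad I(K_2;B^n)\ge n[h(\delta)+h(\eta)-h(p)]-o(n).$$
Weak monotonicity gives $H(K_1|K_2)\ge I(K_1\rangle B^n)$. Theorem 2 now yields the claimed rates, and $\delta=\frac12$ follows by closure.

### B. Converse Proof

*1) One channel use.* Let $Z$ be a classical bit with quantum side information $U$, and let $E$ be prepared in the state $e_Z$. We claim that there is a random variable $\mathsf d\in[0,\frac12]$ with
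$$H(Z|U)=1-\mathbb E\,h(\mathsf d),\qquad H(E|U)=\mathbb E\big[h(p*\mathsf d)-h(\mathsf d)\big].\tag{19}$$
We use the duality between pure-state and binary symmetric channels [15], [16]. Regard $Z$ as the channel input $A$, and purify $AU$ by a system $L$. Let $\zeta_0$ be the state of $V=AL$, and let $\zeta_1=\sigma_3\zeta_0\sigma_3$, with $\sigma_3$ acting on $A$. By purity,
$$H(E|U)=H\big((1-p)\zeta_0+p\zeta_1\big)-H(\zeta_0).$$
Let $S$ be a uniform bit, put $V$ in the state $\zeta_S$, and let $N$ be an independent Bernoulli($p$) bit. The right side above is $H(S\oplus N|V)-H(S|V)$. Lemma 6(b), with $\mathsf d=(1-|Y|)/2$, gives the second identity in (19).

The variable $\mathsf d$ does not depend on $p$. At $p=\frac12$, the system $E$ is a classical copy of $Z$, which gives the first identity.

*2) Many channel uses.* Consider a pair that satisfies the inequalities of Theorem 2. Purify $\varphi_{K_1K_2A^n}$, and let $G$ consist of $K_2$ and the purifying system. The state of $K_1GB^nE^n$ is then pure.

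Let $Z^n$ be the outcome of measuring $A^n$ in the computational basis. The state of $GE^n$ is obtained from that of $GZ^n$ by preparing each $e_{Z_i}$. Define $\delta\in[0,\frac12]$ by $H(Z^n|G)=n(1-h(\delta))$. Apply (19) with $U_i=GZ^{i-1}$. Data processing and the convexity of $x\mapsto h(p*h^{-1}(x))$ [17] give
$$H(E^n|G)\ge\sum_iH(E_i|U_i)\ge n\big[h(p*\delta)-h(\delta)\big].\tag{20}$$

Since $H(B^n)\le H(Z^n)$ and $H(G)\ge I(G;Z^n)$, we have
$$nQ\le H(B^n)-H(GE^n)\le H(Z^n|G)-H(E^n|G)\le n\big[1-h(p*\delta)\big].\tag{21}$$
Moreover,
$$2n\bar Q\le I(G;K_1B^n)=H(G)+H(GE^n)-H(E^n).$$
Adding twice the first inequality in (21) gives
$$2n(Q+\bar Q)\le2H(B^n)-H(E^n)-H(E^n|G).$$
By concavity and symmetry of conditional entropy, $H(Z_i|E_i)\le1-h(p)$. Thus $H(B^n)-H(E^n)\le H(Z^n|E^n)\le n(1-h(p))$. Together with (20) and $H(B^n)\le n$, this yields
$$2(Q+\bar Q)\le2-h(p)+h(\delta)-h(p*\delta).\tag{22}$$

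The right side of (22) is nondecreasing in $\delta$ on $[0,\frac12]$. By (21) and $Q\ge0$, we may increase $\delta$ until $Q=1-h(p*\delta)$. Then (22) reads $2\bar Q\le h(\delta)+h(p*\delta)-h(p)$. The stated region is closed, so the theorem follows. ∎
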